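# Negation for Speed: Stratified Datalog Can Nearly Halve the Exponent of Negation-Free Rules for a Conjunctive Query

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time to evaluate Datalog rules is governed by their number of firings, and one query can be expressed by many sets of rules. For a conjunctive query, the best negation-free rules fire $\Theta(n^f)$ times on $n$ facts in the worst case, where $f$ is the fractional hypertree width of the minimized query. One might expect negation to be useless for such a query.

This paper presents (1) a transformation that uses stratified negation to take hypotheses back out of a partial join, and (2) a lower bound for rules with arbitrary recursion and negation. For every $w\ge 6$, we give a conjunctive query, over predicates of large arity, that stratified rules answer in $O(n^w)$ time, while all negation-free rules need $\Omega(n^{2w-5})$ firings. Conversely, for every conjunctive query, any set-at-a-time evaluation of rules with negation needs $\Omega(n^{(f-1)/3})$ firings. The lower bounds use no complexity conjecture and cover demand-driven evaluation. They assume that rules have no order, arithmetic, or aggregation on constants.

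## 1 Introduction

Datalog lets the running time of a program be calculated from its rules. Liu and Stoller [19] evaluate rules bottom-up in constant time per firing. Tekle and Liu [25] obtain the same guarantee for demand-driven evaluation with stratified negation.

These methods are optimal for the rules they are given. An optimizer, however, may replace the rules by any others that have the same answers. What is the best complexity that any rules can have for a query, and does efficient support for negation improve it?

For conjunctive queries, the evidence has suggested that negation does not help. It cannot reduce the number of variables needed to express such a query [7]. Rules for these queries are built from tree decompositions, in which a hypothesis that has been joined stays joined.

This paper shows that negation does help when complexity is measured in the number $n$ of facts, and bounds how much.

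1. A join can be undone by a universal quantification, which takes two negations. The result may be too large, but the extra facts never produce a wrong answer (Theorem 2).
2. For some conjunctive queries, this reduces the complexity from $\Omega(n^{2w-5})$ to $O(n^w)$. The comparison is with all negation-free rules, recursive ones included (Theorem 3).
3. If rules with any negation, evaluated a set at a time, answer a union of conjunctive queries with $O(n^c)$ firings, then negation-free rules answer it with $O(n^{3c+1})$ firings (Theorems 1 and 4).

For these queries, then, the largest factor by which negation can divide a large exponent is between 2 and 3. We do not determine it exactly. Throughout, the query and rules are fixed and constants are uninterpreted. The separating queries are large and are constructed for the purpose.

## 2 Datalog with negation, and complexity of queries

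A *rule* has a conclusion and a list of hypotheses. Each hypothesis is an atom, a negated atom, or an inequality. Every variable must occur in a hypothesis that is a positive atom. Rules are *negation-free* if all hypotheses are positive atoms, and *semipositive* if only extensional predicates are negated.

A *database* is a finite set of facts of extensional predicates. We write $n$ for its number of facts and $k$ for its number of constants.

A *firing* of a rule is a substitution for its variables that makes all hypotheses true. "$\Omega(n^c)$ firings" means that for every $n$, some database with $O(n)$ facts causes $\Omega(n^c)$ distinct firings, and similarly for $k$.

Left-to-right bottom-up evaluation of stratified rules [19, 25] reads the input and then takes constant time for each substitution that satisfies a prefix of the hypotheses of a rule.

**Rule procedures.** To cover many evaluation methods at once, we use a version of relational machines [1]. A *rule procedure* has a finite set of rules with unrestricted negation. It starts with empty intensional predicates. Each step finds all firings of one rule on the current facts, and either adds or deletes all their conclusions.

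After each step, the procedure observes whether there was a firing and whether any fact changed. Its next step, or its decision to halt, is an arbitrary function of the observations so far. It *answers* a query if it halts on every database with exactly the answers in a designated predicate. A firing that recurs is counted only once.

Rule procedures include stratified evaluation, inflationary evaluation, and the alternating fixed point. They also include extended bottom-up evaluation after extended demand transformation [25]: inferring all eligible negative facts of the lowest stratum together changes neither the final facts nor the firings. By [25, Corollary 2], our lower bounds therefore apply also to the time of top-down evaluation of non-floundering stratified queries, with variant tabling and no early completion.

**Conjunctive queries.** A *conjunctive query* $H$ is one rule whose hypotheses form a set $E$ of positive extensional atoms. We assume that it has a variable. Bound arguments of the query appear as constants. The *head* is the tuple of arguments of the conclusion, and $F$ is its set of variables. A *match* is a firing of $H$.

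The database $D_H$ consists of the atoms in $E$, with the variables read as fresh constants. A *homomorphism* maps facts to facts and fixes the constants named in the query.

We call $H$ *critical* for a query $Q$ if both of the following hold.

- Every answer of $H$ is an answer of $Q$.
- If $\bar a$ is an answer of $Q$ on $D$, and a homomorphism $h:D\to D_H$ takes $\bar a$ to the head of $H$, then $H$ has a match $g$ in $D$ with answer $\bar a$ such that $h\circ g$ is the identity.

Non-recursive negation-free rules define a union of conjunctive queries. Such a union can be *minimized*, so that no member is contained in another and every endomorphism of a member that fixes its head is an automorphism [9].

Every member $H$ of a minimized union is critical. Indeed, $\bar a$ comes from a match $g'$ of some member $H'$. The map $h\circ g'$ shows that $H$ is contained in $H'$, so $H'=H$. Hence $h\circ g'$ is an automorphism, and $g=g'\circ(h\circ g')^{-1}$ is the required match.

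**Width.** In the *graph* of $H$, two variables are adjacent if they occur together in a hypothesis or in the conclusion.

A *tree decomposition* of a graph assigns a nonempty subtree of a tree to each vertex, so that adjacent vertices have intersecting subtrees. The *bag* of a node is the set of vertices whose subtrees contain it. Every clique lies in some bag. The treewidth $\mathrm{tw}(H)$ is the least possible maximum bag size, minus one.

For a set $X$ of variables, $\rho(X)$ is the least total nonnegative weight on hypotheses such that each variable of $X$ receives weight at least 1. By linear programming duality,

$$\rho(X)=\max\Big\{\sum_{v\in X}u_v \;:\; u\ge0,\ \sum_{v\in X\cap \mathrm{var}(e)}u_v\le 1\text{ for all }e\in E\Big\}. \tag{1}$$

The function $\rho$ is monotone and subadditive. The *fractional hypertree width* $\mathrm{fhw}(H)$ is the minimum, over tree decompositions of the graph of $H$, of the largest $\rho$ of a bag [17]. For a minimized union, it is the maximum over the members.

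Let $g_X$ be the join of the projections onto $X$ of all hypotheses. It is defined by one rule for each projection and one rule for the join, and has at most $n^{\rho(X)}$ facts [6]. An assignment is *consistent on* $X$ if its restriction to $X$ is in $g_X$. It is then consistent on every subset of $X$.

*Example.* Our running example is the pentagon:

```
q ← e12(x1,x2), e23(x2,x3), e34(x3,x4), e45(x4,x5), e51(x5,x1).
```

We write 134 for the set $\{x_1,x_3,x_4\}$, and so on. ∎

## 3 Negation-free evaluation and challenge of negation

This section gives the exact complexity without negation. The result follows known arguments [10, 11, 17]. We prove it in the form needed here.

**Theorem 1 (Without negation, tree decompositions are optimal).** *A minimized union $Q$ of conjunctive queries has non-recursive negation-free rules with $O(n^{\mathrm{fhw}(Q)})$ firings. If $H$ is critical for a query, then all semipositive rules for that query make $\Omega(n^{\mathrm{fhw}(H)})$ firings in reaching their least fixed point.*

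*Proof.* For the upper bound, root an optimal decomposition of each member at a bag containing $F$. Each bag $X$ gets a rule that joins $g_X$ with the results of its children. The rule projects onto the variables shared with the parent, or onto the head at the root. It fires at most $n^{\rho(X)}$ times.

For the lower bound, take a proof tree for the head of $H$ on $D_H$, whose nodes are firings. For each node $t$ and each variable $v$ of $H$ used as a value at $t$, make a copy $v_t$. For a child $t'$ of $t$, identify $v_{t'}$ with $v_t$ if $v$ occurs in the fact proved by $t'$.

Let $U$ consist of the copies of the positive extensional hypotheses. The map $h(v_t)=v$ is a homomorphism from $U$ to $D_H$. The copied tree is a proof on $U$, because a negated extensional atom or an inequality holds in $U$ whenever its image holds in $D_H$.

Criticality gives a match $g$ in $U$ with the answer proved at the root, such that $h\circ g$ is the identity. Assign to $v$ the subtree of nodes that contain $g(v)$. This is a tree decomposition, because each fact of $U$ comes from one node and the head comes from the root. Each bag is contained in the set of values of the firing at its node. So some firing uses a set $X$ of variables of $H$ with $\rho(X)\ge\mathrm{fhw}(H)$.

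Take optimal weights $u$ in (1), with $u_v=0$ outside $X$. Replace each $v$ by $\lceil n^{u_v}\rceil$ copies, and instantiate every hypothesis in all ways. This gives $O(n)$ facts. Each choice of one copy per variable induces a copy of $D_H$, and semipositive proofs in an induced subdatabase remain valid. So there are at least $n^{\rho(X)}$ firings. □

The upper bound is also a time bound if each $g_X$ is computed by a worst-case optimal join [22]. The lower bound covers magic sets, demand transformation, and every other transformation whose output is semipositive.

**Challenge of negation.** The copied proof can fail when intensional predicates are negated. To see what might be gained, suppose that only certain sets of variables are cheap to enumerate. Section 4.2 shows how to arrange this.

*Example.* Suppose that the cheap sets of the pentagon are the subsets of

$$234,\quad 124,\quad 134,\quad 135,\quad 345. \tag{2}$$

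The bags of any tree decomposition contain the triangles of a triangulation of the pentagon. A triangulation is a fan at some $x_i$, so it includes the triples of consecutive variables centered at $x_{i-1}$ and $x_{i+1}$. The only such triples in (2) are centered at $x_3$ and $x_4$, which are adjacent. So every tree decomposition has a bag that is not cheap. The next section answers the query using cheap sets only. ∎

## 4 Using stratified negation to undo joins

We first give the transformation, and then construct queries for which it beats all negation-free rules.

### 4.1 Sweep transformation

For $A\subseteq E$, the *boundary* of $A$ is

$$\partial A=\mathrm{var}(A)\cap\big(\mathrm{var}(E\setminus A)\cup F\big).$$

A *sweep* is a sequence $\emptyset=A_0,A_1,\dots,A_m=E$. Step $i$ either adds a set $S_i$ of hypotheses, and is *forward*, or removes a set $S_i$, and is *backward*. Its *frame* is

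$$K_i=\partial A_{i-1}\cup\mathrm{var}(S_i).$$

The definitions give

$$K_i\cap\big(\mathrm{var}(E\setminus A_i)\cup F\big)=\partial A_i \quad\text{for a forward step,} \tag{3}$$

$$K_i\cap \mathrm{var}(A_i)=\partial A_i \quad\text{for a backward step.} \tag{4}$$

The transformation uses predicates $p_i$ and $\mathit{bad}_i$ whose arguments are the variables of $\partial A_i$. We omit the arguments.

> 1. Generate the rules for each $g_X$ used below, and the rule $p_0\leftarrow g_\emptyset$.
> 2. For each forward step $i$, generate
>
>    $p_i\leftarrow g_{K_i},\ S_i,\ p_{i-1}.$
> 3. For each backward step $i$, generate
>
>    $\mathit{bad}_i\leftarrow g_{K_i},\ S_i,\ \texttt{not}\ p_{i-1}.$
>
>    $p_i\leftarrow g_{\partial A_i},\ \texttt{not}\ \mathit{bad}_i.$
> 4. Infer the conclusion of $H$ from $p_m$.

*Example.* In the pentagon, add `e23` and `e34`, add `e12`, remove `e34`, add `e51`, and add `e34` and `e45`. The frames are exactly the sets (2). Omitting `p0` and writing `q` for `p5`, the rules are:

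```
p1(x2,x4)   ← g234(x2,x3,x4), e23(x2,x3), e34(x3,x4).
p2(x1,x4)   ← g124(x1,x2,x4), e12(x1,x2), p1(x2,x4).
bad3(x1,x3) ← g134(x1,x3,x4), e34(x3,x4), not p2(x1,x4).
p3(x1,x3)   ← g13(x1,x3), not bad3(x1,x3).
p4(x3,x5)   ← g135(x1,x3,x5), e51(x5,x1), p3(x1,x3).
q           ← g345(x3,x4,x5), e34(x3,x4), e45(x4,x5), p4(x3,x5).
```

Predicate `p3` stands in for the join of `e12` and `e23`, which would need the set 123. It says that every consistent successor of `x3` is reachable from `x1`. There may be no path from `x1` to `x3` itself. But the last rule uses a successor `x4`, and there is a path to that. ∎

**Theorem 2 (Sweeps may go backward).** *For every sweep, the generated rules are non-recursive, hence stratified, and answer $H$. They make $O(n^c)$ firings, where $c=\max_i\rho(K_i)$. If each frame is covered by the variables of some $w$ hypotheses, then, with suitably ordered joins, left-to-right bottom-up evaluation takes $O(n^w)$ time.*

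*Proof.* Let $\alpha$ range over assignments to all variables of $H$. By the rules, $p_i(\alpha)$ implies that $\alpha$ is consistent on $\partial A_i$. We prove the following by induction on $i$.

- **(a)** If $\alpha$ satisfies $A_i$ and is consistent on $\partial A_i$, then $p_i(\alpha)$ holds.
- **(b)** If $p_i(\alpha)$ holds and $\alpha$ satisfies $E\setminus A_i$, then some match agrees with $\alpha$ on $F$.

Both are immediate for $i=0$.

(Case 1) Step $i$ is forward.

For (a), the hypotheses in $A_i$ hold. By (3), every other hypothesis meets $K_i$ only in $\partial A_i$. So $\alpha$ is consistent on $K_i$, and hence on $\partial A_{i-1}$. Induction gives $p_{i-1}(\alpha)$, and the rule fires.

For (b), let $\beta$, defined on $K_i$, be a firing that infers $p_i(\alpha)$. Overwrite $\alpha$ with $\beta$. By (3), this changes no variable of $E\setminus A_i$ or $F$. The new assignment satisfies $E\setminus A_{i-1}$ and $p_{i-1}$, so induction applies.

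(Case 2) Step $i$ is backward.

For (a), suppose that a firing $\beta$ infers $\mathit{bad}_i(\alpha)$. Overwrite $\alpha$ with $\beta$. By (4), this changes no variable of $A_i$. The new assignment satisfies $A_{i-1}=A_i\cup S_i$ and is consistent on $K_i\supseteq\partial A_{i-1}$. Induction gives $p_{i-1}(\beta)$, contradicting the firing. So $\mathit{bad}_i(\alpha)$ is false and $p_i(\alpha)$ holds.

For (b), the hypotheses outside $A_i$ hold, including $S_i$. By (4), every hypothesis in $A_i$ meets $K_i$ only in $\partial A_i$, on which $\alpha$ is consistent. So $\alpha$ is consistent on $K_i$. Since $\mathit{bad}_i(\alpha)$ is false, $p_{i-1}(\alpha)$ holds, and induction applies.

For $i=m$ we have $\partial A_m=F$. Statements (a) and (b) then say that $p_m$ holds exactly the restrictions of matches to $F$.

Each projection rule fires $O(n)$ times. The firings of every other rule are bounded by the size of some $g_X$ with $X$ inside a frame. For the time bound, put the projections of the $w$ covering hypotheses first in the rule for $g_X$. Every prefix of every rule then has $O(n^w)$ solutions. □

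### 4.2 Making only the frames cheap

A sweep of a graph is a sweep of the query that has one binary hypothesis for each edge and an empty head. The next lemma adds *guards*, hypotheses that cover the frames cheaply. It follows an idea of Adler [3]: add variables that must be covered at all times.

**Lemma 1.** *Let $G$ be a graph without isolated vertices, with a sweep whose frames $K_1,\dots,K_m$ have at most $w$ vertices each. Suppose that every tree decomposition of $G$ has a bag $P$ with $|P\setminus K_i|\ge\delta$ for all $i$. Then there is a conjunctive query $H$, with an empty head and no repeated predicate, such that:*

1. *$H$ has a sweep in which each frame is covered by $w$ hypotheses;*
2. *$\mathrm{fhw}(H)\ge w+\delta$;*
3. *the graph of $H$ has a clique with $\rho\ge w$.*

*Proof.* Write $[w]=\{1,\dots,w\}$. For each $i$, put the vertices of $K_i$ into distinct *slots* numbered by $[w]$. Extend $G$ with vertices $z_\sigma$ for $\sigma\in[w]^m$, adjacent to each other and to all of $G$. Give each vertex two variables, and let $Z$ be the set of variables of the new vertices.

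The query $H$ has the following hypotheses, each with its own predicate.

- There is a binary hypothesis on any two distinct variables whose vertices are equal or adjacent.
- There is a guard $(i,s)$ for each $i\in[m]$ and $s\in[w]$. It contains the variables of all $z_\sigma$ with $\sigma_i=s$, and those of the vertex in slot $s$ of $K_i$, if there is one.

(1) Assign each hypothesis to an edge of $G$ that contains all vertices of $G$ involved in that hypothesis. Follow the sweep of $G$, moving each hypothesis with its edge. The $i$th frame then lies within $Z$ and the variables of $K_i$. The guards $(i,1),\dots,(i,w)$ cover it.

(2) Take a tree decomposition for $H$. Assign to each vertex $v$ of $G$ the nodes whose bags contain $Z$ and both variables of $v$. Since cliques lie in bags, this is a tree decomposition of $G$. So some bag for $H$ contains $Z$ and all variables of a set $P$ as in the assumption.

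Call a slot of $K_i$ *free* if it holds no vertex of $P$. There are $a_i=w-|P\cap K_i|$ free slots. Let $a=\min_i a_i$.

Give each vertex of $P$ weight 1. If $a>0$, spread total weight $a$ uniformly over those $z_\sigma$ for which every $\sigma_i$ is a free slot of $K_i$. Each vertex now has weight at most 1. Divide its weight equally between its two variables.

A binary hypothesis has weight at most 1. A guard $(i,s)$ has weight $a/a_i\le1$ if its slot is free, and weight 1 otherwise. By (1), the bag has

$$\rho\ \ge\ |P|+a\ =\ w+\min_i|P\setminus K_i|\ \ge\ w+\delta .$$

(3) The same weights with $P=\emptyset$ give $\rho(Z)\ge w$. □

*Example.* For the pentagon, Lemma 1 applies with $w=3$ and $\delta=1$. The guarded pentagon takes $O(n^3)$ time with two negated hypotheses. It needs $\Omega(n^4)$ firings with semipositive rules. ∎

### 4.3 A graph on which backward steps save almost a whole frame

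We now make $\delta$ nearly as large as $w$. The graph has $d$ parallel paths, which a sweep traverses like the digits of a counter. Each path lists two digit values in the wrong order.

For $1\le j\le d$, a *$j$-block* is an interval $[b4^j,(b+1)4^j]$ with $0\le b<4^{d-j}$. It has four closed *quarters*. The graph $G_d$ is defined as follows.

- For each $j$, there is a path $R_j$ with vertices $x_{j,0},x_{j,1},\dots,x_{j,3\cdot4^{d-j}}$, in this order.
- For each integer $\theta\in[0,4^d]$, the possibly empty set $C_\theta=\{x_{j,3\theta/4^j}: 4^j\text{ divides }\theta\}$ is a clique.

We *assign* the four quarters of the $j$-block numbered $b$, from left to right, to

$$x_{j,3b},\quad x_{j,3b+2},\quad x_{j,3b+1},\quad x_{j,3b+3}.$$

The *window* of a vertex is the union of the quarters assigned to it.

**Lemma 2.** *$G_d$ has a sweep with the following property. For each frame there is a $\theta$ such that, on every path but one, the frame has at most one vertex, whose window contains $\theta$. On the remaining path it has at most two vertices. In particular, frames have at most $d+1$ vertices.*

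*Proof.* Put a marker on the first vertex of each path. For $\theta=0,1,\dots,4^d$, first add the edges of $C_\theta$.

Then, if $0<\theta<4^d$, let $j$ be least such that $4^j$ does not divide $\theta$. Move the marker of $R_j$, one edge at a time, from the vertex of the quarter ending at $\theta$ to the vertex of the quarter starting at $\theta$. Add an edge when crossing it forward, and remove it when crossing it backward.

On every other path, the same vertex is assigned just before and just after $\theta$. So the windows of the stationary markers contain $\theta$, and $C_\theta$ is marked when its edges are added.

A vertex before its path's marker has all its edges in the current set. A vertex after the marker has none. So a frame contains only vertices that are marked before or after its step. □

**Lemma 3.** *Every tree decomposition of $G_d$ has a bag $P$ with $|P\setminus K|\ge d-4$ for every frame $K$ of the sweep in Lemma 2.*

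*Proof.* For each nonempty $C_\theta$, fix a node whose bag contains it. Let $t_0,\dots,t_L$ be the tree path from the node for $C_0$ to the node for $C_{4^d}$. Attach new leaves $t_{-1}$ to $t_0$ and $t_{L+1}$ to $t_L$, with bags $C_0$ and $C_{4^d}$.

The *index* of a node is the $i$ for which $t_i$ is nearest to it. Let $\iota(\theta)\in[0,L]$ be the index of the node for $C_\theta$.

For $0\le i\le L$, the bag of $t_i$ meets every $R_j$, because $R_j$ connects $C_0$ to $C_{4^d}$. Say that $R_j$ *rests on $x$ at $i$* if $x$ is its only vertex in that bag. In this case, the part of $R_j$ before $x$ is connected, avoids the bag, and, if nonempty, meets the bag of $t_{-1}$. The part after $x$ is symmetric. Thus:

(∗) Vertices of $R_j$ before $x$ occur only at nodes of index less than $i$. Those after $x$ occur only at nodes of index greater than $i$.

We choose nested blocks $I_d=[0,4^d]\supset I_{d-1}\supset\cdots$, with nested nonempty index intervals $J_j=[\iota(\min I_j),\iota(\max I_j)]$. Suppose that $I_j$ has been chosen. If $j=1$, stop and take any $i\in J_1$. Otherwise, let $\theta_0<\dots<\theta_4$ be the endpoints of the quarters of $I_j$.

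(Case 1) $\iota(\theta_0)\le\dots\le\iota(\theta_4)$.

The vertex of the third quarter comes before that of the second on $R_j$. By (∗), it is impossible that $R_j$ rests on the vertex of the second quarter at an index in $[\iota(\theta_1),\iota(\theta_2)]$ and also on the vertex of the third at an index in $[\iota(\theta_2),\iota(\theta_3)]$.

Choose $I_{j-1}$ among these two quarters so that $R_j$ does not rest on the vertex of $I_{j-1}$ at any index in $J_{j-1}$, and continue.

(Case 2) These indices are not in order.

Then there are $\ell<\ell'$ and $i\in J_j$ with $\iota(\theta_{\ell'})\le i\le\iota(\theta_\ell)$. To see this, use an endpoint of $J_j$ if one of the indices lies outside $J_j$, and any inversion otherwise.

On each of $R_1,\dots,R_{j-1}$, the vertex in $C_{\theta_\ell}$ comes strictly before the vertex in $C_{\theta_{\ell'}}$. By (∗), none of these paths rests at $i$. Stop and take this $i$.

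Suppose that we stop at level $j_0$, and let $P$ be the bag of $t_i$. Each $R_j$ with $j<j_0$ has at least two vertices in $P$.

Consider $j>j_0$ such that $R_j$ rests at $i$, say on $y_j$. Since $i\in J_j$, (∗) shows that $y_j$ is one of the four vertices of $I_j$. Since $i\in J_{j-1}$, it is not the vertex of the quarter $I_{j-1}$. So its window avoids the interior of $I_{j-1}$, and lies within distance $4^{j-1}$ of $I_j$.

Let $y_{j'}$ be another such vertex, with $j_0<j'\le j-2$. Its window lies within distance $4^{j-3}$ of $I_{j-2}$, which is a middle quarter of $I_{j-1}$. So this window lies in the interior of $I_{j-1}$ and is disjoint from the window of $y_j$. Hence any $\theta$ is in the windows of at most two of the vertices $y_j$.

Now fix a frame $K$ and its $\theta$. Discard $R_{j_0}$, the exceptional path of $K$, and the at most two paths whose $y_j$ has $\theta$ in its window. On each remaining path, either $P$ has two vertices while $K$ has at most one, or $y_j\in P\setminus K$. □

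**Theorem 3 (Negation nearly halves the exponent).** *For every $w\ge6$, there is a conjunctive query with an empty head, over predicates whose arities depend on $w$, such that:*

1. *non-recursive stratified rules answer it in $O(n^w)$ time under left-to-right bottom-up evaluation;*
2. *all semipositive rules for it, recursive or not, make $\Omega(n^{2w-5})$ firings.*

*Proof.* Let $d=w-1$. By Lemmas 2 and 3, Lemma 1 applies to $G_d$ with $\delta=w-5$. The resulting query has no repeated predicate, so it is minimized. Apply Theorems 2 and 1. □

## 5 Precise limits on the gain from negation

This section proves lower bounds for all rule procedures. We fix a query $Q$, a conjunctive query $H$ critical for it, and a rule procedure that answers $Q$. Let $r\ge1$ bound the number of variables in its rules.

### 5.1 Databases that small firings cannot distinguish

We use the parity construction of Cai, Fürer, and Immerman [8], with duplicated elements.

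For a variable $v$, let $E_v$ consist of the hypotheses that contain $v$, together with the conclusion if $v\in F$. Choose a bit $\tau_v$ and an integer $N_v\ge r$ for each variable.

The *elements of color* $v$ are the triples $(v,f,j)$, where $1\le j\le N_v$ and $f:E_v\to\mathbb Z_2$ has sum $\tau_v$. They are fresh constants.

The database $D_\tau[N]$ contains each instance of each hypothesis $e$ in which the variables $v$ are replaced by elements $(v,f_v,j_v)$ satisfying

$$\sum_{v\in\mathrm{var}(e)}f_v(e)=0 \pmod 2. \tag{5}$$

Mapping elements to their colors is a homomorphism to $D_H$. We write $D_\tau$ when all $N_v=r$. We write $D_0$ when $\tau$ is zero, and $D_v$ when $\tau$ is 1 only at $v$.

**Lemma 4.** *If a firing on $D_\tau$ uses the set $X$ of colors, then there are at least $\prod_{v\in X}N_v$ firings on $D_\tau[N]$. Hence the procedure makes $\Omega(n^{\rho(X)})$ firings, and $\Omega(k^{|X|})$ firings.*

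*Proof.* Permuting the numbers $j$, separately for each pair $(v,f)$, is an automorphism of $D_\tau[N]$. These permutations preserve the facts and firings at every step.

We claim that the two runs take the same steps and always agree on facts over the elements of $D_\tau$. Suppose that this holds before a step. Then the runs have the same firings over those elements. Any firing on $D_\tau[N]$ uses at most $r$ elements. So a permutation moves it into $D_\tau$ while fixing those of its elements that are already there. The conclusions over $D_\tau$ and the two observations therefore agree, which proves the claim.

The given firing thus occurs on $D_\tau[N]$, and it has at least $\prod_{v\in X}N_v$ images under the permutations.

For the bound in $n$, take optimal weights $u$ in (1), zero outside $X$, and let $N_v=r\lceil n^{u_v}\rceil$. Each hypothesis then contributes $O(n)$ facts. For the bound in $k$, let $N_v=rk$. □

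Let $\mathcal K$ be a nonempty family of sets of variables that is closed under subsets. A *haven* for $\mathcal K$ assigns to each $X\in\mathcal K$ a component $B(X)$ of the graph of $H$ with $X$ removed, such that $X\subseteq X'$ implies $B(X')\subseteq B(X)$.

**Lemma 5.** *If $\mathcal K$ has a haven, then on some $D_\tau$ there is a firing whose set of colors is not in $\mathcal K$.*

*Proof.* Suppose that distinct variables $v$ and $v'$ both occur in $e$, which is a hypothesis or the conclusion. Flip $f(e)$ in all elements of these two colors. This preserves (5) and flips $\tau_v$ and $\tau_{v'}$. By composing such flips, any path from $v'$ to $v$ gives an isomorphism $D_{v'}\to D_v$ that preserves colors and fixes all elements whose colors are off the path.

Fix $v_0\in B(\emptyset)$. Suppose, for contradiction, that all firings on $D_0$ and $D_{v_0}$ have color sets in $\mathcal K$.

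Let $\bar a$ be a tuple over $D_0$ with color set $X\in\mathcal K$. It may include named constants, which have no color. Write $\bar a\sim\bar a'$ if $\bar a'=\varphi(\bar a)$ for some $v\in B(X)$ and some color-preserving isomorphism $\varphi:D_v\to D_{v_0}$. This makes sense because $D_0$ and $D_v$ coincide outside color $v$.

Related tuples satisfy the same extensional atoms and equalities. The empty tuples are related. Corresponding subtuples of related tuples are related, by the haven property.

Related tuples can also be extended. Let $\bar a\sim\bar a'$ through $v$ and $\varphi$, and let $X\subseteq X'\in\mathcal K$. Choose $v'\in B(X')\subseteq B(X)$. A path from $v'$ to $v$ inside $B(X)$ gives an isomorphism $\psi:D_{v'}\to D_v$ that fixes $\bar a$. Then $\varphi\circ\psi$ takes any extension of $\bar a$ with color set $X'$ to a related extension of $\bar a'$. Its inverse does the same in the other direction.

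By induction, the two runs take the same steps, and related tuples always satisfy the same facts. For the inductive step, suppose that a firing on one side has conclusion arguments $\bar a$, and that $\bar a$ is related to $\bar a'$. The firing extends $\bar a$ and has its color set in $\mathcal K$. A related extension of $\bar a'$ satisfies the same hypotheses, positive or negated. It is therefore a firing with conclusion arguments $\bar a'$. Every firing and every changed fact has a related partner, so the observations also agree.

On $D_0$, the map $v\mapsto(v,0,1)$ is a match of $H$. Its answer $\bar a$ is inferred, so $F\in\mathcal K$. A related tuple $\varphi(\bar a)$ is an answer on $D_{v_0}$. Hence $\bar a$ is an answer on $D_v$ for some $v\in B(F)$.

By criticality, $H$ has a match $u\mapsto(u,f_u,j_u)$ in $D_v$ with $f_u=0$ for $u\in F$. Add up all bits $f_u(e)$ modulo 2. Grouped by variables, the sum is 1. Grouped by $e$, it is 0, by (5) for hypotheses and by $f_u=0$ for the conclusion. This is a contradiction. □

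### 5.2 Complexity of arbitrary rule procedures

The next lemma uses the separator argument of Grohe and Marx [17].

**Lemma 6.** *Let $c\ge0$. If $\mathcal K=\{X:\rho(X)\le c\}$ has no haven, then $\mathrm{fhw}(H)\le3c+1$.*

*Proof.* Give the hypotheses any nonnegative weights with total $W>0$. After a set $X$ is removed, each hypothesis meets at most one component. So at most one component meets hypotheses of total weight more than $W/2$. If such a component existed for every $X\in\mathcal K$, these components would form a haven. Hence some $X\in\mathcal K$ is *balanced*, meaning that it leaves no such component.

For a connected set $C$ of variables, let $\Gamma(C)$ be its set of neighbors outside $C$. We prove the following by induction on $|C|$: if $W=\rho(\Gamma(C))\le2c+1$, then $C\cup\Gamma(C)$ has a tree decomposition whose bags have $\rho\le3c+1$ and whose root bag contains $\Gamma(C)$.

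It suffices to find a nonempty $Y\subseteq C$ such that

- $\rho(\Gamma(C)\cup Y)\le3c+1$, and
- $\rho(\Gamma(C'))\le2c+1$ for every component $C'$ of $C\setminus Y$.

We then attach the decompositions for these components below the bag $\Gamma(C)\cup Y$.

If $W\le2c$, any single variable of $C$ serves as $Y$.

Otherwise, take optimal weights covering $\Gamma(C)$, take a balanced set $X$ for them, and let $Y=X\cap C$. Each $C'$ lies in a component $C''$ left by $X$, and

$$\Gamma(C')\subseteq X\cup(\Gamma(C)\cap C'').$$

So $\rho(\Gamma(C'))\le c+W/2<W$. In particular $C'\ne C$, so $Y$ is nonempty. The new bag has $\rho\le W+c\le3c+1$.

Finally, apply the claim to each component of the graph of $H$. □

**Theorem 4 (Lower bounds with arbitrary negation).** *Let $H$ be critical for $Q$. Every rule procedure that answers $Q$ makes*

1. *$\Omega(n^c)$ firings, for every $c>0$ such that $\{X:\rho(X)<c\}$ has a haven;*
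2. *$\Omega(n^{(\mathrm{fhw}(H)-1)/3})$ firings;*
3. *$\Omega(k^{\mathrm{tw}(H)+1})$ firings.*

*Proof.* Part 1 follows from Lemmas 5 and 4.

For part 2, let $c$ be the largest $\rho$ of the color set of a firing on any $D_\tau$. By Lemma 4, the procedure makes $\Omega(n^c)$ firings. By Lemma 5, $\{X:\rho(X)\le c\}$ has no haven. Apply Lemma 6.

For part 3, Seymour and Thomas [23] show that a graph of treewidth $t$ has a haven for the family of sets of at most $t$ vertices. Apply Lemmas 5 and 4. □

**Corollary 1 (The largest gain is between 2 and 3).** *If a rule procedure answers a union of conjunctive queries with $O(n^c)$ firings, then non-recursive negation-free rules answer it with $O(n^{3c+1})$ firings. The statement is false if $3c+1$ is replaced by $\lambda c+\mu$ for any constants $\lambda<2$ and $\mu$.*

*Proof.* For the first claim, minimize the union and apply Theorems 4(2) and 1. The second follows from Theorem 3 with $w$ large. □

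## 6 Applications

### 6.1 Queries with matching bounds

Suppose that the graph of $H$ has a nonempty clique $Z$. A set $X$ with $\rho(X)<\rho(Z)$ does not contain $Z$, and the components containing $Z\setminus X$ form a haven.

By Lemma 1(3) and Theorem 4(1), the $O(n^w)$ rules of Theorem 3 are therefore optimal among all rule procedures. So are the $O(n^3)$ rules for the guarded pentagon.

For a cycle query of length $\ell\ge4$ with distinct binary predicates and an empty head, a set with $\rho<2$ lies within one edge. Removing it leaves one component, so there is a haven. Every rule procedure thus makes $\Omega(n^2)$ firings, matching the negation-free rules. In contrast, an algorithm that compares degrees takes $O(n^{2-1/\lceil\ell/2\rceil})$ time [5].

### 6.2 Complexity in the number of constants

For a minimized conjunctive query, the construction in Theorem 1, applied to a decomposition of least treewidth, makes $O(k^{\mathrm{tw}(H)+1})$ firings. By Theorem 4(3), no rule procedure improves on this. The gain in Theorem 3 therefore cannot be seen by counting constants. It appears when the analysis uses the sizes of predicates, as in [19, 25].

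### 6.3 Classes of queries with a common exponent

By Theorems 1 and 4, a class of minimized conjunctive queries can be answered by rule procedures with $O(n^c)$ firings, for one common $c$, if and only if the class has bounded fractional hypertree width.

Marx [20, 21] gives classes that have unbounded fractional hypertree width but bounded submodular width, and shows that algorithms answer their queries with a common exponent. For these classes, every rewriting into rules on uninterpreted constants loses polynomial factors of unbounded degree. This holds for any recursion, negation, or demand used by a rule procedure.

## 7 Related work and conclusion

Precise complexity for given Datalog rules is studied by Liu and Stoller [19], and for demand-driven evaluation with stratified negation by Tekle and Liu [25]. Fattebert et al. [12] derive size bounds for given recursive rules from edge covers. Frisk and Koutris [13] study conjunctive queries that themselves contain negation. Here the query has no negation, and the rules range over all ways of expressing it.

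Theorem 1 belongs to a line of results showing that positive methods need decompositions. These include the tree projection theorem of Goodman and Shmueli [14], the results of Dalmau, Kolaitis, and Vardi on treewidth and Datalog [11], and the optimal select-project-join-union plans of Chen and Schneider [10]. Theorem 3 shows that optimality of decompositions does not survive the addition of negation.

Gottlob, Leone, and Scarcello [15] characterize hypertree width by monotone strategies in a pursuit game. Adler [3] shows that non-monotone strategies can be cheaper. Adler, Gottlob, and Grohe [4] and Grohe and Marx [17] bound the difference by a factor of about 3. Greco and Scarcello [16] use certain non-monotone strategies for evaluation by converting them into decompositions. Sweeps are also non-monotone strategies. What is new here is that negation executes them directly, and that they can beat every fractional decomposition by a factor approaching 2.

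Bova and Chen [7] show that first-order logic cannot save variables on existential positive queries. Lemma 5 adapts the parity method used for such results, which originates in [8]. Duplicating elements to force large intermediate results is used by Leinders and Van den Bussche [18]. Theorem 4 combines these two ideas.

Negation is known to help for Boolean circuits [24], but that result does not concern fixed conjunctive queries. Algorithms that count and partition facts, such as PANDA [2], lie outside rule procedures, and we make no claim that sweeps beat them.

In conclusion, stratified negation can nearly halve the exponent of the best negation-free rules for a conjunctive query. No rule procedure can divide that exponent by more than 3, up to an additive constant.

Future work includes closing the gap between 2 and 3, finding separations with small arities, determining how many strata a given gain requires, and bounding the gain for recursive queries.
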